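# Near-Optimal Minimization of Robust Higher Order Potentials on Non-Crossing Planar Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $P^n$ potentials encourage the pixels of an image region to share a label, with a penalty that saturates once $Q$ pixels disagree. We study how accurately multi-label energies containing them can be minimized. We assume non-negative costs, pairwise Potts terms on a planar graph, and higher order cliques that are connected and do not cross. The last condition holds for a segmentation, for a hierarchy of segmentations, and for any collection of square windows. For an input of size $N$, we show that a labelling within a factor $1+\varepsilon$ of the optimum can be found in expected time $\exp(Q\cdot\mathrm{poly}(\log N,1/\varepsilon))$. The clique sizes and the number of labels are unrestricted. For polylogarithmic $Q$, and in particular for the $P^n$ Potts model, this is a quasi-polynomial time approximation scheme. Under the Exponential Time Hypothesis, the factor $Q$ in the exponent cannot be replaced by $Q^{1-\alpha}$ for any $\alpha>0$. If the cliques come from two crossing segmentations, the problem is NP-hard to approximate within some constant factor, even for $Q=1$ and three labels.

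## 1. Introduction

A higher order potential lets a random field express a preference about a whole region of an image. The $P^n$ Potts model [13] asks all pixels of a region to agree. Kohli, Ladický and Torr [14] softened it into the Robust $P^n$ model, whose penalty grows with the number of disagreeing pixels up to a truncation parameter $Q$. They showed that optimal expansion and swap moves for this model can be found by graph cuts, even on very large cliques. With two labels their method gives a global minimum. With more labels it gives a local one.

This leaves open how close to the global minimum an algorithm can get. On arbitrary graphs, even pairwise Potts energies are hard to approximate beyond some constant [8]. Images have more structure, since the pixel grid is planar and the cliques are connected regions. However, the higher order terms destroy planarity. If pairwise terms run along the rows of a grid and the cliques are its columns, the factor graph has arbitrarily large complete minors. Robustness adds a second difficulty: a thin line of one label can pass through a region of another label without saturating its potential.

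In this paper we show that, for non-crossing cliques on a planar graph, the cost of near-optimal inference is governed by the truncation parameter and not by the clique size. We prove three results.

- A labelling within a factor $1+\varepsilon$ of the optimum can be found in expected time $\exp(Q\cdot\mathrm{poly}(\log N,1/\varepsilon))$. It is obtained by rounding a standard linear programming relaxation.
- Under the Exponential Time Hypothesis (ETH), the power of $Q$ in this exponent is optimal, already for disjoint cliques on a grid.
- With two crossing segmentations, some constant factor is NP-hard to achieve, even when $Q=1$.

To our knowledge, no approximation scheme has been published for these energies with cliques of unbounded size, even for $Q=1$ and a single segmentation. The result is theoretical, and its exponents are far too large for practical use.

**Outline of the Paper** Section 2 defines the problem and the relaxation, and reviews earlier work. Section 3 describes the potentials and states the main theorem. Section 4 gives the rounding algorithm, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendix.

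## 2. Energy Minimization

Let $G=(\mathcal V,\mathcal E)$ be a graph whose vertices we call *pixels*, and let $\mathcal L$ be a set of $k$ labels. We minimize

$$E(\mathbf x)=\sum_{v\in\mathcal V}\psi_v(x_v)+\sum_{uv\in\mathcal E}w_{uv}[x_u\ne x_v]+\sum_{c\in\mathcal C}\psi_c(\mathbf x_c) \tag{1}$$

over $\mathbf x\in\mathcal L^{\mathcal V}$. The bracket $[\cdot]$ is 1 if its condition holds and 0 otherwise. The unary costs $\psi_v$ and the weights $w_{uv}$ are arbitrary non-negative rationals. The *cliques* $c\in\mathcal C$ are sets of pixels and may be repeated. We write $N$ for the bit length of the input.

### 2.1. Local Distributions

A *pseudo-distribution of level $r$* gives a probability distribution on the values of each set of at most $r$ variables, and these distributions agree on overlaps. The *cost* of a pseudo-distribution for a pairwise energy is the sum of the expected values of the terms. Minimizing the cost is the level $r$ Sherali–Adams linear program [23]. Its value is at most the minimum energy.

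We use two operations. Conditioning on values of $s$ variables that have positive probability gives a pseudo-distribution of level $r-s$. Applying a separate function to each variable preserves the level.

### 2.2. Related Work

Expansion moves give a factor of 2 for pairwise Potts energies [4]. The analysis of Gould *et al.* [11] gives a factor for the $P^n$ Potts model that grows with the clique size. Russell *et al.* [22] state a factor of 4 for a hierarchical generalization of the robust model, through a reparameterization that makes some unary costs negative. None of these factors approaches 1.

On planar graphs, approximation schemes are known for multiway cut [2] and for *maximizing* sums of non-negative pairwise terms [10, 25]. Minimizing general planar energies is highly inapproximable [16]. Mezei *et al.* [18] give schemes for classes of valued constraint problems whose interaction graph is sparse, which excludes large cliques. Cohen-Addad *et al.* [7] use a linear program of quasi-polynomial size to obtain a factor of $2+\varepsilon$ for planar sparsest cut.

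Several of our tools are borrowed. Measuring the progress of conditioning by variance or entropy comes from [1, 20]. The duality between flows and separators is due to Leighton and Rao [15], and we derive the version we need with the random partition of [6]. Counting intersections between flow paths follows [3, 17]. The parity step in Lemma 4 is an argument used for pseudo-discs in [5].

## 3. Robust Higher Order Potentials

Give each pixel $v$ of a clique $c$ a weight $\omega_{cv}\ge1$. The unweighted model has $\omega_{cv}=1$. Let $o_c^a(\mathbf x)=\sum_{v\in c}\omega_{cv}[x_v\ne a]$ be the weight of the pixels that disagree with label $a$. The Robust $P^n$ potential of [14] is

$$\psi_c(\mathbf x_c)=\min\Big\{\gamma_c^{\max},\ \min_{a\in\mathcal L}\Big(\gamma_c^a+(\gamma_c^{\max}-\gamma_c^a)\frac{o_c^a(\mathbf x)}{Q_c}\Big)\Big\}, \tag{2}$$

where $0\le\gamma_c^a\le\gamma_c^{\max}$, $1\le Q_c\le Q$ and $2Q_c<\sum_{v\in c}\omega_{cv}$. The case $Q_c=1$ is the $P^n$ Potts model.

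We call $\mathcal C$ **non-crossing** if the following two conditions hold.

1. Every clique induces a connected subgraph of $G$.
2. For any two cliques $c,c'$, either one contains the other, or both $c\setminus c'$ and $c'\setminus c$ induce connected subgraphs.

This is the non-piercing condition of computational geometry [21], with arbitrary nesting also allowed.

**Example 1.** *The connected segments of a segmentation are non-crossing, whatever their shapes. So are the segments at all levels of a hierarchical segmentation. Any family of axis-parallel square windows in the 4-connected grid is non-crossing, however heavily the windows overlap. A row and a column that meet in the interior of the grid do cross.*

**Theorem 1.** *Let $E$ have the form (1)–(2), with $G$ planar and $\mathcal C$ non-crossing, and let $0<\varepsilon\le1$. There is a randomized algorithm that always returns a labelling of energy at most $(1+\varepsilon)\min E$, in expected time*

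$$\exp\big(O(Q\,\varepsilon^{-16}\log^{24}N)\big).$$

*The same guarantee holds relative to the value of the Sherali–Adams relaxation of level $O(Q\varepsilon^{-16}\log^{23}N)$ of the pairwise form described in Section 3.1.*

The theorem also covers the concave consistency potentials of [14] that are non-negative and become constant after $Q<|c|/2$ disagreeing pixels. Such a potential is a non-negative constant plus a sum of potentials (2) on the same clique.

### 3.1. A Pairwise Form

Kohli *et al.* note that a multi-label auxiliary variable makes (2) pairwise. Following [22], we give this variable a free value $*$.

Our graph $H$ consists of $G$ together with some *clique nodes*. Each clique node belongs to a clique and is adjacent to exactly its pixels. We write $c$ for both the node and the set of pixels. A pixel takes a value in $\mathcal L$. A clique node takes either $*$ or a label from its own list. Two values *conflict* if they are different labels of $\mathcal L$, so $*$ conflicts with nothing.

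**Lemma 1.** *In polynomial time one can construct such a graph $H$ and an energy*

$$\sum_p\phi_p(X_p)+\sum_{pq}w_{pq}[X_p\text{ and }X_q\text{ conflict}] \tag{3}$$

*whose minimum over the clique nodes is $E$. All coefficients are non-negative, and $\Gamma_c:=\phi_c(*)$ satisfies $\Gamma_c\le Qw_{cv}$ for every $v\in c$.*

A *network* is an induced subgraph of $H$ with an energy of the form (3). It has the same numbers $w_{pq}$ and $\Gamma_c$, and arbitrary non-negative unary costs for labels in $\mathcal L$. Fixing a node and absorbing its edges into the unary costs of its neighbours gives another network.

For a pseudo-distribution on a network we write

$$z_c=\Pr[X_c=*],\qquad d(p,q)=\Pr[X_p,X_q\text{ conflict}],\qquad \rho(p,q)=\Pr[X_p\ne X_q].$$

From level 3 on, $\rho$ satisfies the triangle inequality.

## 4. Rounding Higher Order Relaxations

The algorithm conditions the relaxation until the nodes that remain uncertain have a cheap balanced separator. It then fixes the other nodes, pays for the separator and recurses.

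Throughout this section $G$ is planar, $\mathcal C$ is non-crossing and $0<\delta\le10^{-4}$. Let $|H|$ count the nodes and edges of $H$. We fix an integer $\Lambda=\Theta(\log N)$ with $\Lambda\ge1+\log_2(k+|H|)$.

### 4.1. Fixing Nearly Certain Variables

Fixing a nearly certain pixel can be expensive if a heavy edge joins it to a slightly less certain one. A suitable random threshold makes such losses cancel against savings.

**Lemma 2.** *Consider a pseudo-distribution of level at least 2 and cost $W$ on a network. One can apply a function to each variable so that the cost is at most $(1+7\delta)W$, and every node that had a label in $\mathcal L$ of probability at least $1-\delta$ becomes constant.*

### 4.2. Flows and Separators

The *resources* of a network are its edges, with capacities $w_{pq}$, and its clique nodes, with capacities $\Gamma_c$. A *path* is always simple, has a direction, and begins and ends at a pixel. A single pixel counts as a path.

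Suppose the network has $n\ge1$ pixels, and let $\lambda>0$. A *$\lambda$-flow* $f$ assigns non-negative masses to paths so that:

- the paths from any pixel $s$ to any pixel $t$ have total mass at most $1/n^2$;
- the paths using a resource have total mass at most its capacity divided by $\lambda$;
- the total mass is at least $0.95$.

**Lemma 3.** *For any induced subgraph $H'$ of the network, one can find in expected polynomial time either a $\lambda$-flow on polynomially many paths of $H'$, or a set of resources of total capacity at most $400\Lambda\lambda$ whose removal leaves at most $0.99n$ pixels in every component of $H'$.*

We call the second outcome a *separator*.

Two paths *touch* if they share a pixel, or if a pixel of one belongs to a clique whose node lies on the other. The next lemma is our only use of geometry.

**Lemma 4.** *Every $\lambda$-flow satisfies $\sum_{P,P'}f(P)f(P')[P\text{ touches }P']\ge1/30$.*

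### 4.3. Conditioning Along Flow Paths

Let the pseudo-distribution have cost $W$. Set $\lambda=\delta W/(400\Lambda)$. If $W=0$, take instead any $\lambda>0$ for which $400\Lambda\lambda$ is below every positive capacity. In both cases a separator has capacity at most $\delta W$, and $W/\lambda\le D:=400\Lambda/\delta$. Define

$$\eta=\frac{\delta^2}{16},\qquad J=\frac{2\Lambda}{\delta^4},\qquad M=2+\frac{2\Lambda D}{\eta},\qquad A=\frac{2QD}{\eta},$$

$$K=\lceil M/\delta\rceil,\qquad B=\lceil JM/\delta\rceil,\qquad T=B\lceil A/\delta\rceil. \tag{4}$$

Then $TK=O(Q\Lambda^6\delta^{-16})$.

A path may have too many nodes to condition on, so we select a few. Bisect the path recursively at a middle node, down to single edges. The subpaths that get bisected form at most $\Lambda$ levels, and those in one level are edge-disjoint. The *length* of a subpath is the sum of $\rho$ over its edges.

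The *portals* of the path are its two ends, together with the middle nodes of the bisected subpaths of length at least $\eta$. By descending the bisection, we see that every node of the path is at $\rho$-distance less than $\eta$ from a portal. A path is *short* if it has at most $K$ portals. Lengths and portals depend on the current pseudo-distribution.

The following round is repeated at most $T$ times.

1. Declare every clique node with $z_c\ge1-\delta$ *frozen*. It remains frozen in all later rounds, but its distribution is not altered.
2. Call a node *live* if it is not frozen and each of its values has probability less than $1-\delta$.
3. Apply Lemma 3 to the subgraph induced by the live nodes. If it returns a separator, stop.
4. Otherwise draw a path $P$ with probability $f(P)$, and no path with the remaining probability. If a short path is drawn, sample the values of its portals from their joint distribution and condition on them.

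**Lemma 5.** *If the initial level is at least $TK+3$, the process stops with a separator with probability at least $1-480\delta$.*

The idea is that flows from different rounds must touch often, by Lemma 4. Apart from exceptions of small total mass, each touch means that conditioning along one path reveals information about a variable associated with the other. The available entropy is limited, so this cannot continue for long.

The truncation parameter enters in just one estimate. A path can pass through a clique at an outlying pixel, and then it need not reveal anything about the clique's label. We therefore track the entropy of likely outliers as well. Each outlier costs at least $\Gamma_c/Q$, which bounds their weighted number.

Combining these lemmas gives the recursive step.

**Theorem 2.** *Consider a network with $n\ge1$ pixels and a pseudo-distribution of level $r\ge TK+3$ and cost $W$. Using $\exp(O(r\Lambda))$ expected arithmetic operations, one can fix some nodes and divide the rest into networks $H_1,\dots,H_s$ with the following properties.*

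*(i) Each $H_l$ has at most $0.99n$ pixels, and comes with a pseudo-distribution of level $r-TK$ and some cost $W_l$.*

*(ii) There is a number $W_0\ge0$ such that any labellings of the $H_l$, together with the fixed values, have energy at most $W_0$ plus the sum of their separate energies.*

*(iii) $W_0+W_1+\dots+W_s\le(1+1000\delta)W$.*

## 5. Lower Bounds

Theorem 1 is exponential in $Q$ and excludes crossing cliques. Both restrictions are needed.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ for which the following hold for energies (1)–(2) with three labels and $\omega_{cv}=1$ on rectangular 4-connected grids.*

*(a) With pairwise disjoint connected cliques and unrestricted $Q$, approximation within $1+\varepsilon_0$ is NP-hard. Under ETH, it cannot be done in time $\exp(Q^{1-\alpha}\log^{O(1)}N)$ for any fixed $\alpha>0$.*

*(b) Approximation within $1+\varepsilon_0$ is NP-hard when $Q=1$ and $\mathcal C$ is the union of two families, each consisting of pairwise disjoint connected cliques.*

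For randomized algorithms, part (a) uses the randomized form of ETH. The hard instances in (a) have cliques of size $\Theta(Q)$. They therefore lie in the regime of the experiments in [14], where $Q$ is a constant fraction of the clique size.

## 6. Discussion and Conclusion

For non-crossing cliques on a planar graph, we have shown that the worst-case time needed to approximate a Robust $P^n$ energy within a small fixed factor is exponential in $Q$. This holds up to polylogarithmic factors in the exponent, with the lower bound assuming ETH. Large cliques, deep hierarchies and many labels do not by themselves prevent near-optimal inference. Tolerating many outliers does, and so does combining segmentations that cross.

We have not obtained polynomial time for fixed $Q$ and $\varepsilon$, and this is the main question left open. Our theorem also requires planar pairwise terms, so it does not cover the 8-connected grid.

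## References

[1] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[2] M. Bateni, M. Hajiaghayi, P. Klein, and C. Mathieu. A polynomial-time approximation scheme for planar multiway cut. In *SODA*, 2012.

[3] P. Biswal, J. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *JACM*, 57(3), 2010.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[5] S. Buzaglo, R. Pinchasi, and G. Rote. Topological hypergraphs. In *Thirty Essays on Geometric Graph Theory*, 2013.

[6] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[7] V. Cohen-Addad, A. Gupta, P. Klein, and J. Li. A quasipolynomial $(2+\varepsilon)$-approximation for planar sparsest cut. In *STOC*, 2021.

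[8] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Computing*, 23(4), 1994.

[9] I. Dinur. The PCP theorem by gap amplification. *JACM*, 54(3), 2007.

[10] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.

[11] S. Gould, F. Amat, and D. Koller. Alphabet SOUP: A framework for approximate energy minimization. In *CVPR*, 2009.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[13] P. Kohli, M. Kumar, and P. Torr. $P^3$ and beyond: Solving energies with higher order cliques. In *CVPR*, 2007.

[14] P. Kohli, L. Ladický, and P. Torr. Graph cuts for minimizing robust higher order potentials. Technical report, 2008.

[15] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 46(6), 1999.

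[16] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[17] J. Matoušek. Near-optimal separators in string graphs. *Combinatorics, Probability and Computing*, 23(1), 2014.

[18] B. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. In *LICS*, 2021.

[19] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43(3), 1991.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[21] R. Raman and S. Ray. Planar support for non-piercing regions and applications. In *ESA*, 2018.

[22] C. Russell, L. Ladický, P. Kohli, and P. Torr. Exact and approximate inference in associative hierarchical networks using graph cuts. In *UAI*, 2010.

[23] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Mathematics*, 3(3), 1990.

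[24] W. Tutte. Toward a theory of crossing numbers. *J. Combinatorial Theory*, 8, 1970.

[25] Y.-K. Wang. Approximate MAP estimation for pairwise potentials via Baker's technique. arXiv:1412.0340, 2014.

## Appendix

### Proof of Lemma 1

Fix a clique and drop its subscript from $\gamma$ and $o$. For $a\ne b$ we have $o^a+o^b\ge\sum_v\omega_{cv}>2Q_c$, so at most one label has $o^a<Q_c$. Writing $y_+=\max\{y,0\}$, we get

$$\psi_c=\gamma^{\max}-\sum_a(\gamma^{\max}-\gamma^a)(1-o^a/Q_c)_+.$$

Let $g_0<\dots<g_m$ be the distinct values among the $\gamma^a$ and $\gamma^{\max}$, and put $\mathcal L_h=\{a:\gamma^a<g_h\}$. Since $\gamma^{\max}-\gamma^a=\sum_{h=1}^m(g_h-g_{h-1})[a\in\mathcal L_h]$,

$$\psi_c=g_0+\sum_{h=1}^m(g_h-g_{h-1})\min\Big\{1,\min_{a\in\mathcal L_h}o^a/Q_c\Big\}.$$

Represent term $h$ by a clique node with list $\mathcal L_h$. It has cost $\Gamma=g_h-g_{h-1}$ for $*$, cost zero for its labels, and edge weights $\Gamma\omega_{cv}/Q_c\ge\Gamma/Q$. Add the constant $g_0\ge0$ to the unary costs of one pixel. □

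### Proof of Lemma 2

**The threshold.** Draw $t\in[\delta,1/4]$ so that $s(y):=\Pr[t\ge y]$ equals $(1/y-4)/(1/\delta-4)$ on this interval. The function $g(y)=y\,s(y)$ is continuous and piecewise linear on $[0,1]$. It is at most $\delta$, and its slopes are at least $-4\delta/(1-4\delta)\ge-5\delta$. For $x\le y$ this gives

$$y\,(s(x)-s(y))=(y-x)s(x)+g(x)-g(y)\le(y-x)(s(x)+5\delta).$$

Hence, whenever $x,y\in[0,1]$ and $h\ge(y-x)_+$,

$$\mathbb E\Big(h[t<x]+y[x\le t<y]+(1-y)[t\ge1-y][h\ge\tfrac12]\Big)\le(1+7\delta)h. \tag{5}$$

Indeed, the first two terms contribute at most $(1+5\delta)h$. The third contributes $g(1-y)[h\ge\frac12]\le2\delta h$.

**The maps.** For $a\in\mathcal L$ put $\pi_p^a=\Pr[X_p\ne a]$ and $\kappa_p^a=\Pr[X_p\notin\{a,*\}]$. Let $\pi_p=\min_a\pi_p^a$.

- If $\pi_p^a\le t$ for some $a$, *fix* $p$ to $a$. There is at most one such $a$.
- Otherwise, send a label $b$ to $*$ if $\kappa_p^a\le t$ for some $a\ne b$. Leave all other values unchanged.

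For a pixel $\kappa_p^a=\pi_p^a$, so the second rule changes nothing. Since $t\ge\delta$, every node named in the lemma is fixed. We now bound each part of the cost.

**Edges.** Consider an edge $pq$ with $\pi_p\le\pi_q$, and let $a$ attain $\pi_p$. Put $x=\pi_p$, $y=\kappa_q^a$ and $h=d(p,q)$. Then $h\ge y-x$.

If $t<x$, neither node is fixed and the conflict probability does not increase. If $t\ge x$, then $p$ is fixed to $a$, and there are three cases.

- If $t\ge y$, then $q$ now takes only the values $a$ and $*$. There is no conflict.
- If $t<y$ and $q$ is not fixed, the conflict probability is at most $y$.
- If $t<y$ and $q$ is fixed, its label differs from $a$. The conflict probability is $1=y+(1-y)$. In this case $y\ge1-t$, so $h\ge1-2t\ge1/2$.

The new conflict probability is therefore bounded by the expression in (5).

**The cost of $*$.** For a clique node $c$, let $a$ attain $\pi_c$. Put $x=\kappa_c^a$, $y=\pi_c$ and $h=z_c=y-x$. Note that $x=\min_b\kappa_c^b$.

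If $t<x$, nothing changes. If $t\ge y$, the new probability of $*$ is zero. In between, it is at most $y$, unless $a$ itself is sent to $*$, which adds $1-y$. That requires $t\ge\kappa_c^b\ge1-y$ for some $b\ne a$, and then $h=1-(1-y)-x\ge1/2$. So (5) applies again.

**Unary costs of labels.** These increase only when $p$ is fixed to its most likely label $a$, and then by at most $\pi_p\phi_p(a)$. The expected increase is at most $g(\pi_p)\phi_p(a)$. This is zero unless $\Pr[X_p=a]\ge3/4$, so it is at most $4\delta/3$ times the old cost.

Thus some $t$ gives cost at most $(1+7\delta)W$. The maps change only when $t$ passes one of the numbers $\pi_p^a,\kappa_p^a$, so all choices can be tried. □

### Proof of Lemma 3

Maximize the total mass on paths of $H'$, subject to the first two conditions on a $\lambda$-flow. This multicommodity flow problem can be solved, and its solution decomposed into paths, in polynomial time. If the value is at least $0.95$, we are done.

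Otherwise duality gives lengths $\ell_e\ge0$ on the resources with

$$\frac1\lambda\sum_e\mathrm{cap}(e)\,\ell_e+\frac1{n^2}\sum_{s,t}(1-\mathrm{dist}(s,t))_+<0.95. \tag{6}$$

The second sum is over ordered pairs of pixels of $H'$. Subdivide the edges so that all resources are nodes, and give pixels length zero. Distances include the lengths of both end nodes.

Choose $R$ uniformly in $(0,1/200)$ and order the nodes at random. Say that $p$ *reaches* $q$ if $\mathrm{dist}(p,q)-\ell_q\le R$. Every node reaches itself. The *centre* of $q$ is the first node $p$ that reaches it. Remove $q$ if $R<\mathrm{dist}(p,q)$. No pixel is removed.

Sort the nodes by distance from $q$. The $i$th of them can cause the removal of $q$ only if $R$ lies in a certain interval of length $\ell_q$, and it precedes the $i-1$ nearer nodes in the random order. So $q$ is removed with probability at most $200\ell_q\sum_i1/i\le200\Lambda\ell_q$. By (6), the expected capacity removed is at most $200\Lambda\lambda$. We repeat until it is at most $400\Lambda\lambda$.

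The centre of a surviving node reaches all neighbours of that node. Adjacent survivors therefore have the same centre, and any two pixels in one component are at distance at most $2R\le0.01$. A component with more than $0.99n$ pixels would contribute more than $0.99^3>0.95$ to (6). Hence there is no such component. □

### Proof of Lemma 4

We use the Hanani–Tutte theorem [24] in this form: every drawing of $K_5$ in general position has two edges without a common endpoint that cross an odd number of times.

**Claim.** Let $t_1,\dots,t_5$ be pixels, and let $P_{ab}$ be a path from $t_a$ to $t_b$ for each $a<b$. Then two of these paths with disjoint index pairs touch.

Suppose not. Then the five pixels are distinct. Each path is a sequence of *links*, where a link is an edge $uv$ of $G$ or a passage $u,c,v$ through a clique node. In a fixed plane drawing of $G$, draw a passage along a $u$–$v$ path of $G[c]$. Perturb the ten resulting curves slightly into general position, keeping their ends fixed.

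Take two links on paths with disjoint index pairs. If one is an edge of $G$, the absence of touching means that they are drawn along vertex-disjoint subgraphs. So they do not cross.

Otherwise the links are $u,c,v$ and $u',c',v'$, with $u,v\in c\setminus c'$ and $u',v'\in c'\setminus c$. Neither clique contains the other, so both differences are connected. Complete the first link to a closed curve along $G[c\setminus c']$, and the second along $G[c'\setminus c]$. Each added part is disjoint from the whole of the other closed curve. Two closed plane curves in general position cross an even number of times, so the two links do too.

Summing over links, every two independent edges of this drawing of $K_5$ cross evenly. This contradiction proves the claim.

Now choose $t_1,\dots,t_5$ independently and uniformly from the $n$ pixels. For each $a<b$, independently choose a path $P$ from $t_a$ to $t_b$ with probability $n^2f(P)$, and no path with the remaining probability. Each of the ten choices has law $f$, so all ten paths exist with probability at least $1/2$. Choices with disjoint index pairs are independent, and there are 15 such pairs. By the claim and a union bound, 15 times the sum in the lemma is at least $1/2$. □

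### Proof of Lemma 5

A subscript $j$ refers to the pseudo-distribution at the start of round $j$, and $f_j$ is the flow of that round. From the round in which the process stops, set $f_j=0$ and keep the pseudo-distribution unchanged.

The probability of any event on at most three nodes is a martingale in $j$. So are the cost $W_j$ and the length of any fixed subpath. We repeatedly use the maximal inequality: a non-negative martingale starting at $y$ ever reaches $\eta$ with probability at most $y/\eta$.

**Step 1: information.** Let $\mathrm{dep}(p,q)$ be the total variation distance between the joint distribution of $(X_p,X_q)$ and the product of its marginals. Replacing $p$ by $p'$ moves each of these two distributions by at most $\rho(p,p')$. Also, two independent copies of a live variable differ with probability at least $\delta$. Therefore

$$|\mathrm{dep}(p,q)-\mathrm{dep}(p',q)|\le2\rho(p,p'),\qquad \mathrm{dep}(p,p)\ge\delta\ \text{ for live }p. \tag{7}$$

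Say that round $j$ *hits* $q$ if it conditions on a node $u$ with $\mathrm{dep}_j(u,q)\ge\delta^2/2$. This is determined before the values are sampled. By Pinsker's inequality, $X_u$ and $X_q$ then have mutual information at least $\delta^4/2$, so the round lowers the expected entropy of $X_q$ by at least that much. No round raises the expected entropy, and the entropy is at most $\ln(k+1)\le\Lambda$. We obtain:

> **(H)** Given any history up to the start of a round, the expected number of rounds from then on that hit a given node is at most $J$.

**Step 2: portals.** On an edge of $G$ we have $\rho=d$. On an edge $cv$ we have $\rho(c,v)=d(c,v)+z_c$. The capacity constraints therefore give

$$\sum_Pf_i(P)\,\mathrm{length}_i(P)\le2W_i/\lambda.$$

Let $m_i(P)$ count the nodes that are portals of $P$ in at least one round $j\ge i$. Apply the maximal inequality to each bisected subpath. Given the history up to the start of round $i$, the expectation of $m_i(P)$ is at most $2+\Lambda\,\mathrm{length}_i(P)/\eta$. Since $\mathbb EW_i=W$,

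$$\mathbb E\sum_Pf_i(P)\,m_i(P)\le M. \tag{8}$$

**Step 3: cliques and their outliers.** A clique node $c$ is *quiet* in round $j$ if, in every round up to and including $j$, we had $z_c<\eta$ and $d(c,v)<\eta$ for all its neighbours $v$. It is *marked* if it is neither quiet nor frozen. Its status can only advance in the order quiet, marked, frozen.

We assign *witnesses* to $c$. The node $c$ is its own witness from the first round in which it is not quiet. A neighbour $v$ is a witness from the first round in which $d(c,v)\ge\eta$.

Let $e_c=z_c+\sum_vd(c,v)$ in the initial pseudo-distribution. The probability that $c$ is ever not quiet is at most $e_c/\eta$, and its expected final number of witnesses is at most $2e_c/\eta$. Since $\Gamma_c\le Qw_{cv}$ and $Q\ge1$, we have $\sum_c\Gamma_ce_c\le QW$. Each clique changes status at most twice. Hence

$$\mathbb E\sum_c\Gamma_c\cdot\#\{\text{witnesses of }c\}\le A\lambda,\qquad \mathbb E\sum_c\Gamma_c\cdot\#\{\text{status changes of }c\}\le A\lambda. \tag{9}$$

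For a short path $P$ in the support of $f_j$, let $S_j(P)$ be the set of cliques that are marked in round $j$ and contain a pixel of $P$. We claim that if $P$ is drawn, round $j$ hits a current witness of every $c\in S_j(P)$.

To see this, take a pixel $v\in c$ on $P$ and a portal $u$ with $\rho(u,v)<\eta$. The pixel $v$ is live. The edge $cv$ is present because networks are induced subgraphs.

- If $v$ is a witness of $c$, then (7) gives $\mathrm{dep}(u,v)\ge\delta-2\eta\ge\delta^2/2$. So $v$ is hit.
- Otherwise $d(c,v)<\eta$. Under the product of the marginals, the conflict probability would be
$$\sum_{a\in\mathcal L}\Pr[X_c=a]\Pr[X_v\ne a]\ge(1-z_c)\delta\ge\delta^2,$$
since $c$ is not frozen. So $\mathrm{dep}(v,c)\ge\delta^2-\eta$, and $\mathrm{dep}(u,c)\ge\delta^2-3\eta\ge\delta^2/2$. Thus $c$ is hit.

This proves the claim. Put

$$\sigma_j=\frac1\lambda\sum_{P\text{ short}}f_j(P)\sum_{c\in S_j(P)}\Gamma_c.$$

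Apply (H) to each witness from the round in which it becomes one. With the claim and (9), this gives

$$\mathbb E\sum_j\sigma_j\le JA. \tag{10}$$

**Step 4: a run that does not stop has many touches.** Divide the $T$ rounds into blocks of $B$ consecutive rounds. Put

$$\tau_{ij}=\sum_{P,P'}f_i(P)f_j(P')[P\text{ touches }P'],$$

and let $Z$ be the sum of $\tau_{ij}$ over all pairs $i<j$ in a common block.

Suppose no round finds a separator. The average of the flows in a block is a $\lambda$-flow, so Lemma 4 gives $\sum_{i,j}\tau_{ij}\ge B^2/30$ within each block. We have $\tau_{ij}=\tau_{ji}$, $\tau_{ii}\le1$ and $B\ge60$. Each block therefore contributes at least $B^2/120$ to $Z$, and

$$Z\ge TB/120. \tag{11}$$

**Step 5: the expected number of touches is small.** Consider touching paths $P$ and $P'$ in the supports of $f_i$ and $f_j$, where $i<j$ lie in one block. A clique node on either path was not frozen in that path's round, so it is not frozen in both rounds. Hence one of the following four cases applies. We assign the pair to the first that does.

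*Case 1: $P$ is not short in round $i$, or $P'$ is not short in round $j$.* By (8), the expected mass of such pairs is at most $2M/K$ for each $i,j$. There are at most $TB/2$ choices of $i<j$. The contribution to $\mathbb EZ$ is at most $TBM/K$.

*Case 2: they touch through a clique whose status differs between rounds $i$ and $j$.* Let $U$ be the total capacity of the cliques that change status within the block. The mass of such pairs is at most $2U/\lambda$, and the block has at most $B^2/2$ pairs $i<j$. By (9), the contribution of all blocks is at most $B^2A$.

*Case 3: they touch through a clique that is marked in both rounds.* Then $P$ uses a node of $S_j(P')$, or $P'$ uses a node of $S_i(P)$. By the capacity constraints, the mass is at most $\sigma_i+\sigma_j$. By (10), the contribution is at most $BJA$.

*Case 4: they share a pixel, or touch through a clique that is quiet in round $j$.* Then there are nodes $p$ on $P'$ and $q$ on $P$ with $\rho_j(p,q)<2\eta$, and $p$ is live in round $j$. In that round, choose a portal $u$ of $P'$ within $\eta$ of $p$, and a portal $q'$ of $P$ within $\eta$ of $q$. By (7),

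$$\mathrm{dep}_j(u,q')\ge\delta-2\eta-6\eta\ge\delta^2/2.$$

So drawing $P'$ in round $j$ hits a current portal of $P$.

Fix $i$ and $P$, and condition on the history up to the start of round $i$. The total mass of such paths $P'$ over all $j>i$ has expectation at most the expected number of later rounds that hit a current portal of $P$. Apply (H) to each node from the first round $j\ge i$ in which it is a portal. This bounds that expected number by $J$ times the expectation of $m_i(P)$. By (8), the contribution of this case is at most $TJM$.

By (4), each of the four contributions is at most $\delta TB$. Thus $\mathbb EZ\le4\delta TB$. By (11) and Markov's inequality, the probability that no separator is found is at most $480\delta$. □

### Proof of Theorem 2

Run the process of Section 4.3. At its end, let

$$Y=(\text{current cost})+\sum_{c\text{ frozen}}\Gamma_c(1-z_c).$$

A clique with initial value $z_c$ becomes frozen with probability at most $z_c/(1-\delta)$. Given that it does, the expected final value of $1-z_c$ is at most $\delta$. Hence $\mathbb EY\le(1+2\delta)W$. By Lemma 5, some run ends with a separator and has

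$$Y\le\frac{1+2\delta}{1-480\delta}\,W.$$

Each round has $N^{O(1)}(k+1)^K$ outcomes. We can therefore find such a run by enumeration within the stated number of operations.

Set all frozen cliques, and all clique nodes of the separator, to $*$. This creates no conflicts, so the cost is at most $Y$ plus the capacity of the clique nodes in the separator. Now apply Lemma 2. Every node that was not live is then constant. Fix all constant nodes and absorb their edges into unary costs.

Group the remaining nodes by their components in the live subgraph minus the separator. Let $H_1,\dots,H_s$ be the networks induced by these groups, each with the restricted pseudo-distribution. This gives (i).

Every edge between two groups belongs to the separator. Let $W_0$ be the total weight of these edges, plus the terms that involve only fixed nodes. This gives (ii).

The separator has capacity at most $\delta W$. For $\delta\le10^{-4}$ we conclude that

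$$W_0+\sum_lW_l\le(1+7\delta)(Y+\delta W)\le(1+1000\delta)W.\qquad\square$$

### Proof of Theorem 1

We may assume that $1/\varepsilon$ is an integer. Take $\delta=\varepsilon/(2\cdot10^5\Lambda)$ and

$$r=100\Lambda TK+3=O(Q\varepsilon^{-16}\Lambda^{23}).$$

Solve the level $r$ relaxation of (3), and let $W\le\min E$ be its value. Apply Theorem 2 recursively.

After at most $100\Lambda$ levels of recursion, no network contains a pixel. Such a network has no edges, and we give each of its nodes a value of least unary cost. By (ii), (iii) and induction, the resulting labelling has energy at most

$$(1+1000\delta)^{100\Lambda}W\le e^{\varepsilon/2}W\le(1+\varepsilon)W.$$

By Lemma 1, its restriction to the pixels has no larger energy $E$.

The linear program has size $\exp(O(r\Lambda))$, and there are polynomially many recursive calls. Every probability used is a ratio of sums of entries of the initial solution, so bit lengths also stay within $\exp(O(r\Lambda))$. This gives the stated running time. □

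### Proof of Theorem 3

We use a consequence of the quasi-linear PCP theorem [9] and the linear-size reductions of [19]. There are constants $\Delta$ and $\varepsilon_1>0$, and a polynomial-time reduction from 3SAT formulas of size $s$ to graphs $F$, with these properties:

- $F$ has maximum degree at most $\Delta$, no isolated vertices, and $m\le s\log^{O(1)}s$ edges;
- an estimate of the minimum vertex cover size $\mathrm{vc}(F)$ within a factor $1+\varepsilon_1$ decides the formula.

Under ETH, the formula cannot be decided in time $2^{o(s)}$ [12]. Since $\mathrm{vc}(F)\ge m/\Delta$, there is a constant $\varepsilon_0>0$ such that an estimate of either $3m+\mathrm{vc}(F)$ or $10m+\mathrm{vc}(F)$ within a factor $(1+\varepsilon_0)^2$ also decides it.

The labels are $0,1,2$. We forbid labels and force equalities by finite costs that are too large for an optimal labelling to pay.

**An energy for vertex cover.** A *gadget* is a path on three variables whose two Potts edges have weight 2. The allowed labels, in order, are $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$. The two ends are called *ports*, and each pays 1 for a non-zero label. After minimizing over the middle variable, the gadget costs 3 if exactly one port is non-zero, and 4 otherwise. It plays the role of the non-submodular gadget in [8].

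Take one gadget for each edge of $F$, and assign one port to each endpoint. Add an *anchor* variable forced to 0. For each vertex of $F$, add a term that costs 1 unless all its ports agree with the anchor.

The minimum of this energy is $3m+\mathrm{vc}(F)$. For the upper bound, make one port of each gadget non-zero, at an endpoint in a minimum cover. For the lower bound, let $S$ be the set of vertices with a non-zero port. The energy is at least $3m+|S|$ plus the number of edges not covered by $S$, and this is at least $3m+\mathrm{vc}(F)$.

**(a)** This energy has $h=3m+1$ variables. Each non-unary term, including each gadget edge, charges its weight unless all its variables are equal. These weights sum to at most $6m$. Put $Q=\lceil2h/\varepsilon_0\rceil$.

Build a grid with one row for each variable. Horizontal edges force each row to be constant, and vertical edges have weight zero. One pixel in each row carries the unary costs of its variable.

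Give every non-unary term its own block of $Q+1$ columns. Its clique consists of the first column of the block, together with the other $Q$ pixels of the block in each row that the term involves. These cliques are connected and disjoint, and satisfy $2Q<|c|=O(Q)$. Set $Q_c=Q$ and $\gamma_c^a=0$, and let $\gamma_c^{\max}$ be the weight of the term.

If the variables of a term are not all equal, every label disagrees with at least $Q$ pixels of its clique. The potential then equals the weight. If they are all equal, at most $h$ pixels disagree with their label, and the potential is at most $h/Q$ times the weight. Therefore

$$3m+\mathrm{vc}(F)\le\min E\le3m+\mathrm{vc}(F)+6mh/Q\le(1+\varepsilon_0)\big(3m+\mathrm{vc}(F)\big).$$

A $(1+\varepsilon_0)$-approximation thus decides the formula. Since $Q=O(m)$ and $N=m^{O(1)}$, a running time of $\exp(Q^{1-\alpha}\log^{O(1)}N)$ would be $2^{o(s)}$.

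**(b)** Subdivide every edge of $F$ twice. The new graph $F'$ has $3m$ edges and $\mathrm{vc}(F')=\mathrm{vc}(F)+m$.

Number the vertices of $F$ from 1 to $n_F$, and use a grid with $10n_F$ rows and $m+2$ columns. The clique of vertex $u$ is the whole of row $10u$. Give each edge $uv$ with $u<v$ its own column. In that column, place three vertical gadgets on the row intervals

$$[10u,10u+2],\qquad[10u+4,10u+6],\qquad[10v-2,10v].$$

The cliques of the two subdivision vertices are the intervals $[10u+2,10u+4]$ and $[10u+6,10v-2]$ of the same column.

Force all pixels outside gadgets to 0, and give all edges outside gadgets weight zero. Every clique has $Q_c=1$, $\gamma_c^a=0$ and $\gamma_c^{\max}=1$.

Each clique has at least three pixels. It consists of the ports of its vertex in $F'$ and one or more pixels forced to 0. So this is the vertex cover energy of $F'$, and

$$\min E=9m+\mathrm{vc}(F')=10m+\mathrm{vc}(F).$$

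The horizontal cliques are pairwise disjoint, and so are the vertical ones. □
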